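# Agnostic Minimization of the Area Under the Risk-Coverage Curve (AURC) in Polynomial Time and a Sharp Threshold for Proper Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective classifiers are usually compared by the area under the risk-coverage curve (AURC), and recent work proposes to train on this metric directly. We study when this can be done efficiently for linear models with arbitrary label noise. Let OPT be the smallest AURC of a linear rule. We give an algorithm that reaches $\mathrm{OPT}+\varepsilon$ in time polynomial in both the dimension and $1/\varepsilon$, provided that OPT beats chance by a constant. The input distribution is unknown and may be any Gaussian perturbation of a sub-Gaussian distribution. Under a standard lattice assumption, the same guarantee is impossible for the selective risk at any fixed coverage, even with Gaussian inputs and arbitrarily small constant noise. The area is therefore easier to optimize than any point of the curve. If the output must itself be linear, the Gaussian problem has a sharp threshold $\tau_*\approx0.2369$, which we identify exactly. It takes polynomial time when OPT is bounded below $\tau_*$, and it is lattice-hard above $\tau_*$.

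## 1 Introduction

A classifier used for consequential decisions can pass its least certain cases to a person. Its risk-coverage curve records the error rate on the retained cases as a function of the fraction retained (El-Yaniv and Wiener, 2010). The operating point is rarely known during training, so systems are compared by the area under this curve (Geifman et al., 2019).

It is then natural to minimize that area. Franc et al. (2023) introduced the SELE loss as a proxy for it. Zhou et al. (2025) wrote the population AURC as a risk with weights $-\ln(1-G)$, where $G$ is the confidence percentile. They showed that a plug-in estimator converges quickly, and argued that AURC is as suitable for optimization as SELE. Their analysis concerns the evaluation of one fixed model and leaves open whether a minimizer can be found. There is reason for doubt: the objective is non-convex, and ordinary error cannot be minimized efficiently even for halfspaces on Gaussian inputs.

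We prove three results for linear models in dimension $d$, with no model for the label noise.

1. **The area is tractable (Theorem 3.7).** If the best linear rule beats chance by a constant, a rule with AURC at most $\mathrm{OPT}+\varepsilon$ can be learned in time $\mathrm{poly}(d,1/\varepsilon)$. This covers training a binary linear classifier, and also fitting a linear confidence score to an arbitrary multiclass model.
2. **Every point of the curve is hard (Theorem 4.3).** No polynomial-time algorithm has the corresponding guarantee at any fixed coverage, whatever form its output takes.
3. **Proper learning has a sharp threshold (Theorem 4.6).** For Gaussian inputs, an $\varepsilon$-optimal *linear* classifier can be found in polynomial time below the noise level $\tau_*\approx0.2369$, and not above it.

The algorithms are unconditional, and the lower bounds assume the hardness of continuous LWE. The first result rests on a dichotomy. Either a coarse calibrated predictor already beats every linear rule, or the AURC is convex near its minimizer and that predictor shows where the minimizer is. Only constant accuracy is needed to exploit either case, so the exponent of $d$ does not depend on $\varepsilon$.

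## 2 Related Work

**Selective classification**: Franc et al. (2023) characterize Bayes-optimal confidence scores and prove Fisher consistency of SELE. From Zhou et al. (2025) we take the weighted form of AURC and the plug-in estimator. The closest computational work is that of Huang and Juba (2025). For Gaussian inputs and homogeneous halfspace selectors, which have coverage $1/2$, they reach selective risk $\tilde O(\sqrt{\mathrm{opt}})$. They also prove hardness for general halfspace selectors, and Huang and Juba (2026) prove hardness results for homogeneous halfspaces. We know of no earlier algorithm that reaches $\mathrm{OPT}+\varepsilon$ for AURC in time $\mathrm{poly}(d,1/\varepsilon)$, and of no earlier threshold like $\tau_*$.

**Agnostic learning**: For Gaussian halfspaces, error $\mathrm{OPT}+\varepsilon$ is achievable in time $d^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008; Pesenti et al., 2026). The exponent must grow as $\varepsilon\to0$, both for statistical query algorithms and under lattice assumptions (Diakonikolas et al., 2021b, 2023; Tiegel, 2023). Known polynomial-time algorithms lose a factor greater than one in front of OPT (Awasthi et al., 2017; Daniely, 2015). Chandrasekaran et al. (2024) use Gaussian perturbations to relax the benchmark. Here the perturbation is part of the input distribution, and the benchmark is the true optimum.

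**Borrowed tools**: Proposition 3.5 is a form of calibrated multiaccuracy (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Proposition 3.2 is an elementary stable Hardy–Littlewood inequality; see Cianchi and Ferone (2008) for general versions. Local quadratic behavior of rank criteria is classical when the labels follow a monotone index model (Cavanagh and Sherman, 1998). The influence subspace in Proposition 4.5 comes from Diakonikolas et al. (2021a). Planting periodic labels from continuous LWE follows Song et al. (2021), Tiegel (2023) and Diakonikolas et al. (2023).

## 3 Efficient Learning of Selective Classifiers

### 3.1 Problem Setting

A *rule* is a classifier $f$ together with a confidence score $g$ on $\mathbb R^d$, where $d\ge2$. Let $G$ be the population percentile of $g(x)$. Ties are broken uniformly at random, so $G$ is uniform on $(0,1)$. For a loss $\ell$, the selective risk at coverage $\nu$ is $R_\nu=\mathbb E[\ell\,\mathbb I[G>1-\nu]]/\nu$. Integration gives the representation of Zhou et al. (2025):

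$$\mathrm{AURC}=\int_0^1R_\nu\,d\nu=\mathbb E[\ell A],\qquad A=-\ln(1-G)\sim\mathrm{Exp}(1).$$

We consider two tasks.

- **Joint task.** Here $y\in\{\pm1\}$ and $\ell$ is the 0/1 loss. The linear rule of $w\ne0$ is $f=\operatorname{sign}(w\cdot x)$, $g=|w\cdot x|$. This is the ranking given by the maximum softmax probability. The chance level is $1/2$.
- **Post-hoc task.** A classifier with any number of classes is fixed, and its loss $\ell\in[0,1]$ is observed. Only the score is learned, and the linear rule is $g=w\cdot x$. The chance level is $\mathbb E\ell$.

OPT is the least AURC of a linear rule. A learner receives i.i.d. examples and returns an efficiently evaluable rule. It is *proper* if that rule is always linear. Samples and real arithmetic operations have unit cost.

**Definition 3.1 (Smoothed marginal).** The input is *$K$-smoothed* if $x=x_0+Z$, where $Z\sim N(0,I_d)$ is independent of $x_0$, and $\mathbb E\exp((v\cdot x_0)^2/K^2)\le2$ for every unit vector $v$.

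After rescaling, this includes every Gaussian mixture whose means are bounded and whose covariance eigenvalues lie between two positive constants. We use two immediate consequences. Every $v\cdot x$ with $\|v\|=1$ has sub-Gaussian tails and density at most one. Every two-dimensional orthogonal projection of $x$ has density at least $c(K,R)>0$ on the disc of radius $R$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $d$, on $\varepsilon$, or on the particular distribution. We write $\|\cdot\|_1,\|\cdot\|_2$ for norms under the input distribution, and $P_m$ for the $L^2$ projection onto polynomials of degree at most $m$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

### 3.2 An Equivalent Correlation Problem

In the post-hoc task, put $y=1-\ell$ and formally set $f\equiv1$. In both tasks, define $\Psi=fA$ and call $\mathbb E[y\Psi]$ the *value* of the rule. The AURC equals $(1-\text{value})/2$ in the joint task and $1-\text{value}$ in the post-hoc task. Write $\Psi_w$ for the function $\Psi$ of a linear rule, and set

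$$\eta(x)=\mathbb E[y\mid x],\qquad F_q(w)=\mathbb E[q\Psi_w],\qquad F=F_\eta,\qquad V=\max_{w\ne0}F(w).$$

The function $F_q$ is invariant under positive scaling of $w$. Finally, let

$$b(p)=\mathbb E\big[A\,\mathbb I[G>1-p]\big]=p(1-\ln p).$$

**Proposition 3.2 (Stable rearrangement).** Fix a rule. Let $r:\mathbb R^d\to\{-1,0,1\}$ have $\Pr(r\ne0)=p$, and let $r^\sharp=f\,\mathbb I[G>1-p]$ be its rearrangement along the rule. Then

$$b(p)-\mathbb E[r\Psi]\ge\tfrac18\Pr(r\ne r^\sharp)^2.$$

*Proof.* We may assume $p>0$. Put $a=\ln(1/p)$, $E_1=\{|r|\ne|r^\sharp|\}$ and $E_2=\{rf=-1\}$. Since $\mathbb E|r|=\mathbb E|r^\sharp|$, the left side equals

$$\mathbb E[(|r^\sharp|-|r|)(A-a)]+\mathbb E[(|r|-rf)A]=\mathbb E[\mathbb I_{E_1}|A-a|]+2\,\mathbb E[\mathbb I_{E_2}A].$$

The density of $A$ is at most one, so $\mathbb E[\mathbb I_E|A-a'|]\ge\Pr(E)^2/4$ for every event $E$ and number $a'$. The claim follows because $\{r\ne r^\sharp\}\subseteq E_1\cup E_2$. ∎

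**Proposition 3.3 (Separation of halfspaces).** Let $x$ be $K$-smoothed, $\|w\|=1$ and $|a|\le R$. For all $u\in\mathbb R^d$ and $a'\in\mathbb R$,

$$\Pr\big(\mathbb I[w\cdot x>a]\ne\mathbb I[u\cdot x>a']\big)\ge c(K,R)\,\angle(u,w),$$

with the convention $\angle(0,w)=\pi$.

*Proof.* Work in a plane containing $u$ and $w$, and take the unit disc centered at $aw$. The part of the disc in the first halfspace has first moment $\frac23w$ about the center. By symmetry, the first moment of the part in the second halfspace is a nonnegative multiple of $u$. The distance between these vectors is at least $\frac{2}{3\pi}\angle(u,w)$, and at most the area of the symmetric difference of the two parts. Now apply the lower bound on the density. ∎

The next statement has no analogue at a fixed coverage, where the weight jumps at the threshold. Its proof is in Appendix A.1.

**Proposition 3.4 (Regularity for arbitrary labels).** Let $x$ be $K$-smoothed and let $|q|\le1$ be measurable. Then $F_q$ is twice continuously differentiable on $\mathbb R^d\setminus\{0\}$, and

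$$v^\top\nabla^2F_q(w)v=\mathbb E[qT_{w,v}],\qquad T_{w,v}=\partial_\theta^2\Psi_{w+\theta v}\big|_{\theta=0}.$$

Suppose that $\|v\|=1$ and that $w,w'$ lie within $1/2$ of a common unit vector. Then, with $C=C(K)$:

1. $\|\nabla F_q(w)\|\le C$ and $\|T_{w,v}\|_2\le C$.
2. $\|T_{w,v}-T_{w',v}\|_1\le C\|w-w'\|^{1/3}$.
3. For every $\delta>0$ there is $m=m(K,\delta)$ such that $\Psi_w$ and $T_{w,v}$ are within $\delta$ in $L^2$ of polynomials of degree at most $m$.

### 3.3 Two Subroutines

The first subroutine will be used only at constant accuracy. Its proof is also in Appendix A.1.

**Proposition 3.5 (A coarse calibrated predictor).** Let $x$ be $K$-smoothed, and fix $m$ and $\delta$. For some $C=C(K,m,\delta)$, in time $Cd^C$ one can construct a partition $\Pi$ of $\mathbb R^d$ into at most $C$ cells and a function $q$ constant on each cell such that, with probability $0.99$,

$$\|q-\mathbb E[y\mid\Pi]\|_2\le\delta,\qquad\|P_m(\eta-q)\|_2\le\delta.$$

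The function $q$ can be evaluated in time $Cd^C$. It takes values in $[-1,1]$, and in $[0,1]$ in the post-hoc task.

A *slice* is a set $\{u+v:v\in W,\ \|v\|\le\rho\}$, where $\|u\|=1$, $W$ is a subspace orthogonal to $u$, and $\rho\le1/8$.

**Proposition 3.6 (Optimization with the plug-in estimator).** Let $x$ be $K$-smoothed. Given a slice, one can compute a point of it in time $C(K)(d/\varepsilon)^{C_0}$, where $C_0$ is an absolute constant. If $F$ is concave on the slice, then with probability $0.99$ this point maximizes $F$ on the slice to within $\varepsilon$.

*Proof.* For any rule, the plug-in estimator replaces each weight $A_i$ by its expectation given its sample rank. The variances of the $n$ exponential order statistics sum to $H_n=\sum_{j\le n}1/j$. By Cauchy–Schwarz, the mean absolute error of the estimated value is at most $\sqrt{H_n/n}+\sqrt{2/n}$, which is the rate of Zhou et al. (2025). Taking a median of repetitions makes the failure probability exponentially small in the number of repetitions.

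The Hessian of $F$ is bounded. Finite differences of values with accuracy $\varepsilon_1$, taken at spacing $\sqrt{\varepsilon_1}$, therefore give $\nabla F$ to within $C\sqrt{d\varepsilon_1}$. Choose $\varepsilon_1$ so that this is at most $\varepsilon$. On a concave slice, the average of $N$ projected gradient ascent iterates is then suboptimal by at most $C/\sqrt N+2\rho\varepsilon$. Take $N=C/\varepsilon^2$. ∎

### 3.4 Polynomial-Time Minimization of AURC

**Theorem 3.7 (Agnostic minimization of AURC).** For all $K,\gamma>0$ there are a constant $C$ and an algorithm with the following property. In either task, suppose that $x$ is $K$-smoothed and that OPT is at least $\gamma$ below the chance level. For every $\varepsilon\in(0,1)$, the algorithm runs in time

$$Cd^C+C(d/\varepsilon)^{C_0},$$

where $C_0$ is absolute, and with probability at least $0.9$ returns a rule with $\mathrm{AURC}\le\mathrm{OPT}+\varepsilon$.

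*Proof.* The constants $R,\rho,\delta$ will be chosen in this order, depending only on $K$ and $\gamma$. The algorithm is as follows.

1. Compute $q$ by Proposition 3.5, with $m=m(K,\delta)$ from Proposition 3.4. The *coarse rule* is $f=\operatorname{sign}q$, $g=|q|$, where $\operatorname{sign}0=1$.
2. For each of the constantly many sets $\{q>\lambda\}$, let $\sigma$ be $+1$ on the set and $-1$ elsewhere. Put $M=\delta^{-1/8}$. Minimize the convex function $\mathbb E(1-\sigma(x)(u\cdot x-a))_+$ over $\|u\|\le M$, $|a|\le MR$, to accuracy $1/M$.
3. For each resulting $u\ne0$, apply Proposition 3.6 with accuracy $\varepsilon/2$ to the slice with center $u/\|u\|$, subspace $u^\perp$ and radius $\rho$. Estimate the values of the outputs to within $\varepsilon/4$, and let $\hat w$ be the best.
4. Estimate the values of the coarse rule and of $\hat w$ to within $\delta/4$. Return the coarse rule if its estimate is larger by at least $\delta/2$, or if there is no $\hat w$. Otherwise return $\hat w$.

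Step 2 takes $O_{K,\delta}(d)$ stochastic gradient steps. Only step 3 depends on $\varepsilon$, and it does not evaluate $q$. This gives the running time. We condition on the event, of probability at least $0.9$, that the estimates and subroutine calls used below succeed.

If the coarse rule has value at least $V+\delta$, it is returned and we are done. Assume from now on that its value is smaller. Step 4 never replaces $\hat w$ by a worse rule, so it suffices to prove that $F(\hat w)\ge V-\varepsilon$. Let $w^*$ be a unit maximizer of $F$. In the rest of the proof, $c$ and $C$ do not depend on $\rho$ or $\delta$.

*The predictor is nearly monotone along $w^*$.* For any $T\in L^2$,

$$|\mathbb E[(\eta-q)T]|\le\delta\|T\|_2+2\|T-P_mT\|_2.$$

Proposition 3.4 therefore gives, for all unit vectors $v$,

$$|\mathbb E[(\eta-q)T]|\le C\delta\qquad\text{for }T\in\{1,\ \Psi_{w^*},\ T_{w^*,v}\}.\tag{1}$$

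For $\lambda\in(0,1)$, put $r_\lambda=\operatorname{sign}(q)\,\mathbb I[|q|>\lambda]$ and $p_\lambda=\Pr(|q|>\lambda)$. Then $q=\int_0^1r_\lambda\,d\lambda$. The coarse rule ranks by $|q|$, so its function $\Psi$ satisfies

$$\mathbb E[q\Psi]=\int_0^1b(p_\lambda)\,d\lambda=:B.$$

This $\Psi$ depends only on the cell of $x$ and on the independent tie-breaker. The value of the coarse rule is thus within $\sqrt2\,\delta$ of $B$, and so $B\le V+3\delta$.

Let $r_\lambda^\sharp$ be the rearrangement of $r_\lambda$ along $w^*$. By Proposition 3.2 and (1),

$$\frac18\int_0^1\Pr(r_\lambda\ne r_\lambda^\sharp)^2\,d\lambda\le B-\mathbb E[q\Psi_{w^*}]\le C\delta.$$

In particular $B\ge V-C\delta$. With $q^\sharp=\int_0^1r_\lambda^\sharp\,d\lambda$, we also obtain

$$\int_0^1\Pr(r_\lambda\ne r_\lambda^\sharp)\,d\lambda\le C\delta^{1/2},\qquad\|q-q^\sharp\|_2\le C\delta^{1/4}.\tag{2}$$

*Many levels are nondegenerate.* Let $\delta$ be small. In the joint task $V\ge2\gamma$, so $\int b(p_\lambda)\,d\lambda\ge\gamma/2$. In the post-hoc task $V\ge\mathbb Ey+\gamma$ and $\mathbb Eq=\int p_\lambda\,d\lambda$, so $\int(b(p_\lambda)-p_\lambda)\,d\lambda\ge\gamma/2$.

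Each integrand is at most one. It is therefore at least $\gamma/4$ on a set $I\subseteq(0,1)$ of measure at least $\gamma/4$. For $\lambda\in I$ we have $p_\lambda\ge c$, and in the post-hoc task also $p_\lambda\le1-c$. The sub-Gaussian tails give $R=R(K,\gamma)$ such that, in both tasks,

$$\{r_\lambda^\sharp=1\}=\{w^*\cdot x>a_\lambda\}\quad\text{with }|a_\lambda|\le R,\qquad\lambda\in I.\tag{3}$$

*The value is concave near $w^*$.* Fix $w\ne0$ and rearrange $r_\lambda^\sharp$ along $w$. For $\lambda\in I$, the result equals $1$ exactly on a halfspace with normal $w$. Propositions 3.2 and 3.3 and (3) give

$$b(p_\lambda)-\mathbb E[r_\lambda^\sharp\Psi_w]\ge c\,\angle(w,w^*)^2.$$

For $\lambda\notin I$ the left side is nonnegative, and for every $\lambda$ it vanishes at $w=w^*$. Integrating over $\lambda$ yields

$$F_{q^\sharp}(w^*)-F_{q^\sharp}(w)\ge c\,\angle(w,w^*)^2.$$

Since $F_{q^\sharp}$ is twice differentiable, $\mathbb E[q^\sharp T_{w^*,v}]\le-c$ for every unit $v$ with $|v\cdot w^*|\le1/2$. We pass from $q^\sharp$ to $q$ by (2), from $q$ to $\eta$ by (1), and from $w^*$ to nearby points by Proposition 3.4. For these $v$ and all $w$ with $\|w-w^*\|\le2\rho$,

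$$v^\top\nabla^2F(w)v\le-c+C\delta^{1/4}+C\rho^{1/3}<0,\tag{4}$$

once $\rho$ and $\delta$ are small enough.

*Step 2 finds this region.* By (2), some $\lambda\in I$ has $\Pr(r_\lambda\ne r_\lambda^\sharp)\le C\delta^{1/2}$. The corresponding $\sigma$ agrees with $\operatorname{sign}(w^*\cdot x-a_\lambda)$ outside a set of that probability. By the density bound and Cauchy–Schwarz, the feasible point $(Mw^*,Ma_\lambda)$ has hinge loss at most

$$2/M+CM\delta^{1/4}\le C\delta^{1/8}.$$

The hinge loss dominates the classification error. The halfspace found in step 2 therefore differs from (3) with probability at most $C\delta^{1/8}$. Proposition 3.3 gives $\angle(u,w^*)\le C\delta^{1/8}$, which is at most $\rho/2$ for small $\delta$.

The slice of this $u$ contains a positive multiple of $w^*$ and lies within $2\rho$ of $w^*$. Its unit directions $v$ satisfy $|v\cdot w^*|\le1/2$. By (4), $F$ is concave on it. Step 3 therefore gives $F(\hat w)\ge V-\varepsilon$. ∎

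## 4 Computational Limits

Throughout this section the task is the joint one, and the input is standard Gaussian.

### 4.1 Hardness Assumption

**Assumption 4.1 (Continuous LWE).** Let $\omega=6\sqrt d$, and let $v$ be a hidden, uniformly random unit vector. No randomized polynomial-time algorithm distinguishes, with constant advantage, the following two sources of i.i.d. pairs $(x',\vartheta)$ with $x'\sim N(0,I_d)$:

- *planted*: $\vartheta=\omega\,v\cdot x'+N \bmod 2\pi$, with independent $N\sim N(0,1)$;
- *null*: $\vartheta$ is uniform on $[0,2\pi)$ and independent of $x'$.

Bruna et al. (2021) show that such an algorithm would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization, the frequency here is $\omega/\sqrt{2\pi}\ge2\sqrt d$ and the noise width is $1/\sqrt{2\pi}$.

**Proposition 4.2 (Planting a direction).** Let $\eta_0:\mathbb R\to\mathbb R$, $\beta$ and $\theta\in(0,\pi)$ be efficiently computable, with $|\eta_0|\le1-|\beta|$. Put $\xi=\omega/\sin\theta$ and $w=(\cos\theta,\,v\sin\theta)$. Under Assumption 4.1, no polynomial-time test distinguishes labeled Gaussian samples in $\mathbb R^{d+1}$ with

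$$\eta(x)=\eta_0(x_1)\qquad\text{from those with}\qquad\eta(x)=\eta_0(x_1)+\beta e^{-1/2}\sin(\xi\,w\cdot x).$$

*Proof.* Given $(x',\vartheta)$, draw $x_1\sim N(0,1)$ and set $x=(x_1,x')$. Draw $y\in\{\pm1\}$ with mean $\eta_0(x_1)+\beta\sin(\vartheta+\xi x_1\cos\theta)$. In the null case the sine averages to zero. In the planted case its argument is $\xi\,w\cdot x+N$ modulo $2\pi$, and averaging over $N$ gives the factor $e^{-1/2}$. ∎

### 4.2 Selective Risk at a Fixed Coverage

**Theorem 4.3 (Every point of the curve is hard).** Fix $\nu\in(0,1]$ and $\tau>0$. Under Assumption 4.1, no algorithm running in time $\mathrm{poly}(d,1/\varepsilon)$ returns, with probability $0.9$, a rule satisfying $R_\nu\le\min_wR_\nu(w)+\varepsilon$. This holds even under the promise $\mathrm{OPT}\le\tau$.

*Proof.* Define $s\ge0$ by $2\bar\Phi(s)=\nu$. Choose a small constant $\beta>0$, with $\beta<s/2$ if $s>0$, and put

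$$\eta_0(x_1)=(1-\beta)\operatorname{sign}(x_1)\,\mathbb I[|x_1|>\beta].$$

In both cases of Proposition 4.2, the first coordinate vector $e_1$ has error at most $3\beta/2$. Its AURC is at most $\sqrt{3\beta}$ by Cauchy–Schwarz, so the promise holds for small $\beta$.

Write $J=\mathbb E[yf\,\mathbb I[G>1-\nu]]=\nu(1-2R_\nu)$. Since $|\eta_0|$ is nondecreasing in $|x_1|$, every rule in the null case satisfies

$$J\le J_0:=\mathbb E\big[|\eta_0(x_1)|\,\mathbb I[|x_1|>s]\big].$$

Let $\xi$ be the least number that is at least $d$ and satisfies $\cos(\xi s)=1$. Take $\theta=\arcsin(\omega/\xi)$ and $t=w\cdot x$. The variable $t-x_1$ is Gaussian with variance $O(1/d)$, so $|t-x_1|\le\beta$ except with probability $O(e^{-cd})$. When this inequality holds, $\eta_0(x_1)\operatorname{sign}(t)\,\mathbb I[|t|>s]$ equals $(1-\beta)\,\mathbb I[|t|>s]$ if $s>0$, and equals $|\eta_0(x_1)|$ if $s=0$. In the planted case it follows that

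$$J(w)\ge J_0-O(e^{-cd})+2\beta e^{-1/2}\int_s^\infty\sin(\xi t)\varphi(t)\,dt.$$

Two integrations by parts show that the integral is $\varphi(s)/\xi+O(\xi^{-2})$. Hence $J(w)\ge J_0+c_1/d$ for a constant $c_1>0$ and large $d$.

Run the supposed learner with $\varepsilon=c_1/(8d)$, and estimate $J$ for its output to within $c_1/(4d)$ on fresh samples. Comparing the estimate with $J_0$ distinguishes the two cases. ∎

### 4.3 A Sharp Threshold for Proper Learning

For Gaussian inputs and a unit vector $w$, we have $\Psi_w=\psi(w\cdot x)$, where

$$\psi(t)=-\operatorname{sign}(t)\ln\big(2\bar\Phi(|t|)\big).$$

Define $L\psi(t)=t\psi'(t)-\psi''(t)$. Let $z\perp w$ be a unit vector, and write $t=w\cdot x$ and $u=z\cdot x$. Differentiating $\psi\big((t+\theta u)/\sqrt{1+\theta^2}\big)$ at $\theta=0$ gives

$$z\cdot\nabla F(w)=\mathbb E[\eta\,\psi'(t)u],\qquad z^\top\nabla^2F(w)z=-\kappa(w)+\mathbb E[\eta\,\psi''(t)(u^2-1)],\tag{5}$$

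where $\kappa(w)=\mathbb E[\eta\,L\psi(t)]$. Thus $-\kappa(w)$ is the curvature in any direction on which the labels do not depend. The threshold is the least AURC at which label noise can make this curvature vanish.

Let $y_s(t)=\operatorname{sign}(t)(1-2\,\mathbb I[|t|>s])$ be the labeling that flips the most confident points.

**Proposition 4.4 (The extremal noise).** The equation $\bar\Phi(s)=e^{-s^2}$ has a unique positive root $s_*$. Put

$$p_*=2\bar\Phi(s_*),\qquad\tau_*=p_*(1-\ln p_*).$$

There is $\mu>0$ such that, for every label distribution and every unit vector $w$,

$$F(w)\le1-2\tau_*+\mu\,\kappa(w).\tag{6}$$

Moreover, $\mathbb E[y_sL\psi]<0$ for $s$ slightly smaller than $s_*$, and $\mathbb E[y_s\psi]\to1-2\tau_*$ as $s\to s_*$.

Numerically, $s_*\approx1.860$, $p_*\approx0.0629$ and $\tau_*\approx0.2369$.

*Proof.* On $t>0$, the derivative $\psi'$ is the hazard rate $h=\varphi/\bar\Phi$. It satisfies $h'=h(h-t)$ and $0<h'<1$ (Sampford, 1953). Hence $h-t$ is positive and decreases from $\sqrt{2/\pi}$. Direct differentiation gives

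$$L\psi=h(2t-h),\qquad(L\psi)'=2h\big(1-(h-t)^2\big)>0,\qquad(h\varphi)'=-\varphi\,L\psi.$$

Since $L\psi(0+)<0$, the function $h\varphi$ first rises from $1/\pi$ and then decreases to zero. It equals $1/(2\pi)$ at exactly one point $s_*$, and $L\psi(s_*)>0$. As $h\varphi=e^{-t^2}/(2\pi\bar\Phi)$, this point is the stated root. Also,

$$\mathbb E[y_sL\psi]=2/\pi-4h(s)\varphi(s),\qquad\mathbb E[y_s\psi]=1-2b\big(2\bar\Phi(s)\big).$$

These identities prove the last two assertions and show that $\mathbb E[y_{s_*}L\psi]=0$.

Set $\mu=\psi(s_*)/L\psi(s_*)$. The ratio $(L\psi)'/\psi'$ is increasing, so $\psi-\mu L\psi$ is a concave function of $\psi$ on $t>0$. It is positive at $0+$ and zero at $s_*$. It is also odd in $t$, so its sign is $y_{s_*}$. Therefore

$$F(w)-\mu\kappa(w)\le\mathbb E|\psi-\mu L\psi|=\mathbb E[y_{s_*}(\psi-\mu L\psi)]=1-2\tau_*.\qquad∎$$

**Proposition 4.5 (Positive $\kappa$ suffices).** Fix $\kappa_0>0$, and suppose that a unit maximizer $w^*$ of $F$ has $\kappa(w^*)\ge\kappa_0$. Then a vector $\hat w$ with $F(\hat w)\ge V-\varepsilon$ can be found with probability $0.9$ in time $(d/\varepsilon)^{C(\kappa_0)}$.

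*Proof.* Let $m$ be a large constant. By estimating Hermite coefficients, find a polynomial $Q$ of degree at most $m$ with $\|Q-P_m\eta\|_2\le1/m$. Let $U$ be spanned by the eigenvectors of $\mathbb E[\nabla Q\nabla Q^\top]$ whose eigenvalues exceed $m^{-2}$. The trace of this matrix is at most $m\|Q\|_2^2\le4m$, so $\dim U\le4m^3$. Every unit vector $v\perp U$ has $\|\partial_vQ\|_2\le1/m$.

We show that $w^*$ is close to $U$, and that near $w^*$ the function $F$ is concave in the directions of $U^\perp$. Below, $o(1)$ refers to $m\to\infty$. It is uniform in $d$, $v$ and the label distribution.

Fix a unit vector $v\perp U$. Write $v=aw^*+a'z$, with $z\perp w^*$ a unit vector and $a'\ge0$. Put $t=w^*\cdot x$ and $u=z\cdot x$. For a function $k$, define $D_vk=(v\cdot x)k-\partial_vk$. Gaussian integration by parts gives $\mathbb E[Q\,D_vk]=\mathbb E[k\,\partial_vQ]$, and hence

$$|\mathbb E[\eta\,D_vk]|\le\frac{\|k\|_2+\|D_vk\|_2}{m}+\|D_vk-P_mD_vk\|_2.\tag{7}$$

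Suppose that $k$ is $\psi'(t)$, which is Lipschitz, or a fixed polynomial in $(t,u)$. Then $D_vk=aD_{w^*}k+a'D_zk$ is a bounded combination of two fixed square-integrable functions of $(t,u)$. The right side of (7) is therefore $o(1)$.

First take $k=\psi'(t)$, so that $D_vk=aL\psi(t)+a'\psi'(t)u$. Since $w^*$ is stationary, (5) gives $\mathbb E[\eta\,D_vk]=a\,\kappa(w^*)$. Thus $a=o(1)$. This holds for every unit $v\perp U$, so

$$\operatorname{dist}(w^*,U)=o(1),\qquad\|v-z\|=o(1).$$

Next fix a polynomial $\chi$, independent of $m$, with $\|\chi-\psi''\|_2\le\kappa_0/8$. Take $k=\chi(t)u$, so that $D_zk=\chi(t)(u^2-1)$. Since $a=o(1)$, (7) gives $\mathbb E[\eta\,\chi(t)(u^2-1)]=o(1)$. By (5),

$$z^\top\nabla^2F(w^*)z\le-\kappa_0+\sqrt2\,\kappa_0/8+o(1).$$

The Hessian is bounded, so $v^\top\nabla^2F(w^*)v\le-\kappa_0/2$ for large $m$. Proposition 3.4 now gives $\rho=\rho(\kappa_0)\le1/8$ such that

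$$v^\top\nabla^2F(w)v\le0\qquad\text{whenever }v\perp U\text{ and }\|w-w^*\|\le3\rho.\tag{8}$$

For large $m$, a positive multiple of $w^*$ has the form $u^*+v^*$. Here $u^*\in U$ is a unit vector within $\rho$ of $w^*$, and $v^*\in U^\perp$ has norm at most $\rho$.

Enumerate a $\min(\rho,\varepsilon/C)$-net of the unit sphere of $U$. It has at most $(C/\varepsilon)^{4m^3}$ points. Apply Proposition 3.6, with accuracy $\varepsilon/4$, to the slice with subspace $U^\perp$ and radius $\rho$ at each net point. On the slice at the point nearest to $u^*$, the function $F$ is concave by (8), and its maximum is at least $V-\varepsilon/4$ by the gradient bound. Estimate the values of all outputs to within $\varepsilon/4$ and return the best. ∎

**Theorem 4.6 (Sharp threshold).** Fix $\tau\in(0,1/2)$. Under the promise $\mathrm{OPT}\le\tau$, consider the problem of finding, with probability $0.9$, a linear rule with $\mathrm{AURC}\le\mathrm{OPT}+\varepsilon$.

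1. If $\tau<\tau_*$, the problem is solvable in time $(d/\varepsilon)^{C(\tau)}$.
2. If $\tau>\tau_*$, then under Assumption 4.1 it is not solvable in time $\mathrm{poly}(d,1/\varepsilon)$.

*Proof.* The promise says that $V\ge1-2\tau$. If $\tau<\tau_*$, then (6) gives $\kappa(w^*)\ge2(\tau_*-\tau)/\mu$, and Proposition 4.5 applies.

Now let $\tau>\tau_*$. By Proposition 4.4, there are $s<s_*$ and $\beta>0$ such that $\eta_0=(1-\beta)y_s$ satisfies

$$\mathbb E[\eta_0\psi]>1-2\tau,\qquad\mathbb E[\eta_0L\psi]<0.$$

In the null case, the value of a linear rule depends only on its angle $\theta$ with $e_1$. Call this value $F_0(\theta)$. It is a Lipschitz function given by a two-dimensional integral, and it does not depend on $d$. By (5),

$$F_0'(0)=0,\qquad F_0''(0)=-\mathbb E[\eta_0L\psi]>0.$$

Also $F_0(\pi)=-F_0(0)<0$. The maximum $V_0$ of $F_0$ thus exceeds both endpoint values. By numerical integration on a grid, we can find in polynomial time an angle $\theta$ with $F_0(\theta)\ge V_0-d^{-2}$. For large $d$ it stays bounded away from $0$ and $\pi$, so $\xi=\omega/\sin\theta=\Theta(\sqrt d)$.

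Apply Proposition 4.2 with this angle and with amplitude $-\beta$. We have $(\psi\varphi)(0)=0$ and $(\psi\varphi)''(0+)=2\varphi(0)/\pi$. Four integrations by parts give

$$\mathbb E[\sin(\xi t)\psi(t)]=2\int_0^\infty\sin(\xi t)\psi(t)\varphi(t)\,dt=-\frac{4\varphi(0)}{\pi\xi^3}+O(\xi^{-4}).$$

In the planted case, therefore, $F(w)\ge V_0+c\,d^{-3/2}$ for large $d$. In particular, the promise holds. In the null case, every linear rule has value at most $V_0$. Run the supposed learner for its allotted time, with $\varepsilon$ a small multiple of $d^{-3/2}$. Estimating the value of its output distinguishes the two cases. ∎

The last computation also applies with $\eta_0=0$ and $\theta=\pi/2$. In the null case every rule, linear or not, then has value zero. So, under Assumption 4.1, the advantage condition cannot be dropped from Theorem 3.7.

## 5 Conclusion and Future Work

For linear models on smoothed inputs, AURC can be minimized to arbitrary accuracy in polynomial time whenever the best linear rule beats chance by a constant. Under the lattice assumption, accuracy and fixed-coverage risk do not share this property. For Gaussian inputs, the output can also be kept linear when OPT is below $\tau_*$, and in general not when it is above. Appendix A.2 shows that SELE remains properly tractable beyond $\tau_*$, so in this sense the two objectives are not equally easy to optimize.

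The exponent of $d$ in Theorem 3.7 depends on $K$ and $\gamma$, and we have not tried to make the algorithms practical. We do not settle the boundary case $\tau=\tau_*$. The joint task is treated for two classes and without an intercept. Multiclass joint training and nonlinear models remain open.

## A Appendix

### A.1 Additional Proofs

*Proof of Proposition 3.4.* For $1/2\le\|w\|\le3/2$ and $s\in\mathbb R$, put

$$S_+(w,s)=\Pr(w\cdot x>s)=\mathbb E\,\bar\Phi(\zeta),\qquad\zeta=\frac{s-w\cdot x_0}{\|w\|}.$$

Let $S=S_+$ in the post-hoc task, and $S(w,s)=S_+(w,s)+S_+(-w,s)$ in the joint task. Set $\Lambda=-\ln S$.

*Derivative bounds.* Differentiate up to three times in unit directions of the pair $(w,s)$, whose $w$-components are $v_1,v_2,v_3$. Both $\zeta$ and these derivatives of $\zeta$ are at most $CN$ in absolute value, where

$$N=1+|s|+|w\cdot x_0|+\sum_i|v_i\cdot x_0|.$$

Also $|\bar\Phi^{(j)}(\zeta)|\le C(1+|\zeta|)^j\,\bar\Phi(\zeta)$ for $j\le3$. The derivatives of $S_+$ are therefore bounded by $C\,\mathbb E[N^6\bar\Phi(\zeta)]$.

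With probability at least $1/2$ we have $|w\cdot x_0|\le C$, so $S_+\ge e^{-C(1+s^2)}$. For a large constant $C'$, sub-Gaussianity makes $\mathbb E\big[N^6\,\mathbb I[N>C'(1+|s|)]\big]$ smaller than this lower bound. Hence

$$\mathbb E[N^6\bar\Phi(\zeta)]\le C(1+|s|)^6S_+.$$

It follows that $\Lambda$ and its directional derivatives up to order three are bounded by $C(1+|s|)^{18}$.

*Differentiability and (1).* In the post-hoc task, $\Psi_w(x)=\Lambda(w,w\cdot x)$. In the joint task this formula holds where $w\cdot x>0$, while $\Psi_w(x)=-\Lambda(w,-w\cdot x)$ where $w\cdot x<0$. In that task $\Lambda(w,0)=0$ for all $w$. So at $w\cdot x=0$ both pieces vanish, and both have $w$-gradient $\partial_s\Lambda(w,0)\,x$.

Thus $w\mapsto\Psi_w(x)$ has a locally Lipschitz gradient, and it is smooth wherever $w\cdot x\ne0$. The directional derivatives of each piece, up to order three, are bounded by a fixed polynomial in $|w\cdot x|$ and the $|v_i\cdot x|$. Dominated convergence gives twice continuous differentiability, the formula for the Hessian, and (1).

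*Proof of (2).* Put $\Delta=\|w-w'\|$. On the event that $w$ and $w'$ use the same piece, the third-derivative bound gives a contribution of at most $C\Delta$. The complementary event has probability at most

$$\Pr(|w\cdot x|\le\Delta^{2/3})+\Pr(|(w-w')\cdot x|>\Delta^{2/3})\le C\Delta^{2/3}.$$

By (1) and Cauchy–Schwarz, it contributes at most $C\Delta^{1/3}$.

*Proof of (3).* Each of the two functions depends only on a two-dimensional orthogonal projection $\bar x$ of $x$. Off the line $w\cdot x=0$, the function and its gradient grow at most polynomially in $\bar x$. We make four approximations. Each has $L^2$ error at most $\delta/4$, with parameters that depend only on $K$ and $\delta$.

First multiply by a Lipschitz cutoff that vanishes near this line and outside a large disc. The density and tail bounds control the error, and the result is bounded, Lipschitz and compactly supported. Second, extend it periodically with a large period. Third, replace it by a Fejér sum. The number of terms, the coefficients and the frequencies of this sum are bounded in terms of $K$ and $\delta$. Finally, replace each $e^{i\xi\cdot\bar x}$ by its Taylor polynomial of degree $m-1$. The error per term is at most

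$$\|(\xi\cdot\bar x)^m\|_2/m!\le\big(C\|\xi\|/\sqrt m\big)^m,$$

which tends to zero. ∎

*Proof of Proposition 3.5.* We first check that projections can be estimated. With probability at least $1/2$, $\|x_0\|\le C\sqrt d$. On polynomials of degree at most $m$, translation by such a vector changes the coefficient norm by a factor of at most $Cd^C$. So does the change between the monomial and Hermite bases. The Gram matrix of the monomials under $x$ therefore has least eigenvalue at least $1/(Cd^C)$. All moments of the coordinates up to order $4m$ are bounded. Least squares on $Cd^C$ fresh samples thus estimates $P_m(\eta-q)$ in $L^2$, and the norm of the estimate, to any constant accuracy and confidence.

Start with the trivial partition, and write $q_\Pi=\mathbb E[y\mid\Pi]$. In each round, let $q$ be the empirical cell means, with value zero on empty cells. A constant number of samples gives $\|q-q_\Pi\|_2\le\delta/16$. Find a polynomial $Q$ within $\delta/16$ of $P_m(\eta-q)$, and estimate $\|Q\|_2$ to within $\delta/16$. If the estimate is at most $\delta/2$, stop. Both conclusions then hold.

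Otherwise $\|P_m(\eta-q_\Pi)\|_2\ge\delta/4$, and $Q$ is within $\delta/8$ of this projection. Hence

$$\mathbb E[(\eta-q_\Pi)Q]\ge\delta^2/32,\qquad\|Q\|_2\le3.$$

Clip $Q$ at $\pm M'$ and round it to a grid of width $1/M'$, where $M'=1280/\delta^2$. The resulting function $\tilde Q$ satisfies $\|Q-\tilde Q\|_1\le10/M'$ and $\|\tilde Q\|_2\le4$. Thus $\mathbb E[(\eta-q_\Pi)\tilde Q]\ge\delta^2/64$.

Refine $\Pi$ by the level sets of $\tilde Q$. By Cauchy–Schwarz, this increases $\mathbb E q_\Pi^2$ by at least $(\delta^2/256)^2$. Since $\mathbb E q_\Pi^2\le1$, the procedure stops after $O(\delta^{-4})$ rounds. Each round multiplies the number of cells by a constant. A union bound over the rounds completes the proof. ∎

### A.2 SELE Score

The population version of $2\times$SELE is $\mathbb E[2G\ell]$. It has the same chance level as AURC. Define its value and its optimum by replacing $A$ with $2G$.

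**Proposition A.1 (SELE and the area under the ROC curve).**

1. Theorem 3.7 holds for $2\times$SELE.
2. Consider binary labels and smoothed inputs. Suppose that both class probabilities are bounded below by a constant, and that the best linear score has area under the ROC curve (AUC) at least a constant above $1/2$. Then a score whose AUC is at least this optimum minus $\varepsilon$ can be learned in time $\mathrm{poly}(d,1/\varepsilon)$.
3. In the Gaussian joint task, $2\times$SELE can be minimized properly in polynomial time under the promise $\mathrm{OPT}\le\tau$, for every
$$\tau<\tau_{\rm S}:=\big(1-2\bar\Phi(\sqrt{\ln2})\big)^2\approx0.3539.$$

*Proof.* (1) The weight $2G$ has density at most one and second moment at most two. Proposition 3.2 holds with $b(p)=p(2-p)$ and $a=2(1-p)$. As before, $b$ vanishes at $0$, and $b(p)-p$ vanishes at $0$ and $1$. Proposition 3.4 holds with $\Lambda=2(1-S)$. Proposition 3.6 holds with weight $2j/(n+1)$ at rank $j$, since uniform order statistics have variance $O(1/n)$. The proof of Theorem 3.7 uses no other property of the weight.

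(2) In the post-hoc task with $y\in\{0,1\}$ and $p=\mathbb Ey$, the value is

$$\mathbb E[2Gy]=p+2p(1-p)\big(\mathrm{AUC}-\tfrac12\big).$$

Now apply (1).

(3) Here $\psi=2(1-2\bar\Phi)$ and $L\psi=8t\varphi$, and Proposition 4.5 holds with the same proof. Take $s=\sqrt{\ln2}$ and $\mu=\psi(s)/L\psi(s)$. Then

$$\mathbb E[y_sL\psi]=8\varphi(0)^2(1-2e^{-s^2})=0.$$

The ratio $(L\psi)'/\psi'=2(1-t^2)$ decreases on $t>0$. So $\psi-\mu L\psi$ is a convex function of $\psi$ there, and it vanishes at $t=0$ and $t=s$. Its sign is therefore $-y_s$, and

$$F(w)-\mu\kappa(w)\le-\mathbb E[y_s\psi]=1-2\tau_{\rm S}.$$

The promise gives $\kappa(w^*)\ge2(\tau_{\rm S}-\tau)/\mu$, so Proposition 4.5 applies. ∎

For $\tau_*<\tau<\tau_{\rm S}$, proper minimization is thus polynomial for $2\times$SELE and, under Assumption 4.1, intractable for AURC.
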